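\documentclass[letterpaper, 12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ecal}{\mathcal{E}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Fastest Mixing by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roch showed that the optimal relaxation time of a reversible Markov chain
on a graph equals the largest variance of a Euclidean embedding of the
graph, subject to local constraints on edge lengths. Existing proofs
combine linear programming duality with either semidefinite duality or the
minimax theorem. We give a short proof that uses none of these. It rests
on one observation: if an embedding stretches some edges too far, the
amounts by which it does so define a Markov chain, and the second
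eigenfunction of that chain shows how to improve the embedding. We also
give a short proof of Roch's upper bound for the Ising model on a tree.
\end{abstract}

\bigskip

\section{Introduction}

To sample from a distribution by running a Markov chain, one first decides
which moves are allowed and then how likely each of them should be. The
first decision fixes a graph. The second is the subject of the
{\em fastest mixing} problem of Boyd, Diaconis and Xiao~\cite{BDX04}:
among the reversible chains on that graph with the prescribed stationary
distribution, find one with the largest spectral gap.

Roch~\cite{R05} recast this problem geometrically. Each node receives a
weight, the weights having mean one, and the squared length of an edge may
not exceed the total weight of its endpoints. His main theorem says that
the largest variance of an embedding obeying these rules is exactly the
optimal relaxation time. A related formula for continuous-time chains is
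due to Sun et al.~\cite{SBXD06}. Roch's theorem later became the starting
point of the Cheeger inequalities for vertex expansion of Olesker-Taylor
and Zanetti~\cite{OZ24}, Kwok, Lau and Tung~\cite{KLT25}, and Jain, Pham
and Vuong~\cite{JPV22}.

It is easy to see that every embedding gives a lower bound on the
relaxation time. The substance of the theorem is that some embedding gives
the exact value. The proofs we know obtain this from two general duality
theorems, one producing the embedding and the other the weights. The
purpose of this paper is to produce both at once, by a direct argument.

\subsection{Our results}

We prove Roch's theorem~\cite[Proposition 1]{R05} in full: for every graph
and stationary distribution, with exact equality, and with the maximum
attained.\footnote{Statement numbers in~\cite{R05} refer to the arXiv
version of September 2004.} Among all embeddings having the variance we
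hope to reach, we take one that violates the edge constraints least, in
the sense of least squares. A single derivative then shows that it does
not violate them at all. Apart from the Rayleigh quotient for the second
eigenvalue, we need only compactness and Pythagoras' theorem.

The devices involved are classical. Minimizing squared violations is the
idea behind the nearest-point proof of the separation theorem, and Brown
and von Neumann~\cite{BN50} used such a potential for matrix games.
Averaging squared distances by placing two embeddings in orthogonal
subspaces is standard in metric geometry; see
e.g.~\cite[Chapter 15]{M02}. Our improving move is a Frank--Wolfe
step~\cite{FW56} in the direction of an eigenvector, as in
Hazan~\cite{H08}. Our contribution is to apply them to the embedding and
the weights together, so that the violations are themselves the edge flows
of a chain and no dual program has to be computed.

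The main example in~\cite{R05} is the Glauber dynamics of the Ising model
on a tree, whose relaxation time is bounded there by tuning the update
rates. By a separate short argument, we show that this bound already holds
for uniform rates.

\subsection{Organization of the paper}

Section~\ref{section:prelim} fixes notation and recalls the earlier
proofs. The main theorem is proved in Section~\ref{section:lower}.
Section~\ref{section:rates}, which is independent of it, treats the Ising
model.

\section{Preliminaries}\label{section:prelim}

\subsection{Setting}

Let $\gcal=(\vcal,\ecal)$ be a connected\footnote{On a disconnected graph
both sides of (\ref{eq:main}) below are infinite: every chain has
$\lambda_2=1$, and embeddings that are constant on components can have any
variance.} undirected graph on $n\geq 2$ nodes, and let $\pi$ be a
positive probability distribution on $\vcal$. We regard $\ecal$ as a
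symmetric set of ordered pairs. As in~\cite{R05}, it contains every loop
$(i,i)$. A {\em chain on $(\gcal,\pi)$} is a transition matrix $P$
supported on $\ecal$ and reversible with respect to $\pi$. We write
$\lambda_2(P)$ for its second largest eigenvalue and
$\tau_2(P)=1/(1-\lambda_2(P))$ for its relaxation time. The chains form a
compact set, so some chain $P^\star$ minimizes $\lambda_2$. Its relaxation
time $\tau_2^\star$ is finite because $\gcal$ is connected.

A {\em flow} is a symmetric function $Q:\ecal\to[0,\infty)$ whose row sums
$q(i)=\sum_j Q(i,j)$ satisfy $q(i)\leq\pi(i)$ for all $i$. A flow defines
a chain: move from $i$ to a neighbour $j\neq i$ with probability
$Q(i,j)/\pi(i)$, and otherwise stay at $i$. Every chain $P$ arises in this
way from $Q(i,j)=\pi(i)P(i,j)$, for which $q=\pi$.

A real- or vector-valued function $\Psi$ on $\vcal$ is {\em centered} if
$\sum_i\pi(i)\Psi(i)=0$. For such a function, put
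\[
\var(\Psi)=\sum_{i\in\vcal}\pi(i)\|\Psi(i)\|^2,\qquad
D_Q(\Psi)=\frac12\sum_{(i,j)\in\ecal}Q(i,j)\|\Psi(i)-\Psi(j)\|^2 .
\]
If $P$ is the chain defined by $Q$, the Rayleigh quotient formula (see
e.g.~\cite[Chapter 13]{LP17}) reads
\begin{equation}\label{eq:rayleigh}
1-\lambda_2(P)=\min\left\{\frac{D_Q(f)}{\var(f)}\ :\
f:\vcal\to\real \text{ centered},\ f\neq 0\right\}.
\end{equation}

\subsection{Fastest mixing via duality}

We recall the earlier proofs for comparison only. Roch~\cite{R05} fixes an
embedding $\Psi$ and maximizes $D_Q(\Psi)$ over $Q$. This is a linear
program, and the weights are its dual variables. For tightness he passes
to the Gram matrix of $\Psi$, identifies the dual of the resulting
semidefinite program with the fastest mixing problem, and appeals to
strong duality.

The simplest proof we know is the one by which Kwok, Lau and
Tung~\cite[Section 5]{KLT25} obtain a more general statement; see
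also~\cite{L22}. It relaxes (\ref{eq:rayleigh}) to a minimum over positive
semidefinite matrices, exchanges this minimum with the maximum over chains
by the minimax theorem, and applies linear programming duality to the
inner maximum.

\section{Lower bounds}\label{section:lower}

\subsection{Variational characterization}

Call $(\Psi,w)$ a {\em layout} if $\Psi:\vcal\to\real^n$ is centered and
$w:\vcal\to[0,\infty)$ satisfies $\sum_i\pi(i)w(i)=1$. Its {\em excess} is
the symmetric function
\[
x(i,j)=\|\Psi(i)-\Psi(j)\|^2-w(i)-w(j),\qquad (i,j)\in\ecal .
\]
Since a flow $Q$ is symmetric, we have
\begin{equation}\label{eq:identity}
\frac12\sum_{e\in\ecal}Q(e)\,x(e)=D_Q(\Psi)-\sum_{i\in\vcal}q(i)w(i).
\end{equation}
Suppose that $x\leq 0$ and take $Q(i,j)=\pi(i)P^\star(i,j)$. Then
(\ref{eq:identity}) gives $D_Q(\Psi)\leq 1$. Applying (\ref{eq:rayleigh})
to each coordinate of $\Psi$, we get
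\[
\var(\Psi)\leq\tau_2^\star\,D_Q(\Psi)\leq\tau_2^\star .
\]
This is the easy half of the theorem.

\begin{proposition}[Roch]\label{prop:main}
For every $(\gcal,\pi)$,
\begin{equation}\label{eq:main}
\begin{array}{rclll}
\tau_2^\star &=& \multicolumn{3}{l}{\displaystyle
\max_{\Psi:\vcal\to\real^n,\ w:\vcal\to\real}\
\sum_{i\in\vcal}\pi(i)\|\Psi(i)\|^2}\\[3mm]
&&\mathrm{s.t.} & \|\Psi(i)-\Psi(j)\|^2\leq w(i)+w(j),
& \forall (i,j)\in\ecal\\[1mm]
&&& \sum_i\pi(i)\Psi(i)=0,\quad \sum_i\pi(i)w(i)=1.
\end{array}
\end{equation}
\end{proposition}
The constraint at the loop $(i,i)$ says that $w(i)\geq 0$, so the feasible
points of (\ref{eq:main}) are exactly the layouts with $x\leq 0$. It
remains to find one of variance $\tau_2^\star$. We write
$a_+=\max\{a,0\}$.

\medskip

\noindent{\bf Proof (of tightness):}
The layouts with $\var(\Psi)=\tau_2^\star$ form a nonempty compact set.
Choose one, $(\Psi,w)$, whose excess $x$ minimizes
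$\sum_{e\in\ecal}x(e)_+^2$. We claim that $x\leq 0$. Suppose not.

{\em The violations define a chain.} Let $Q=c\,x_+$, where $c>0$ is the
largest constant for which this is a flow. Then $q(k)=\pi(k)$ at some node
$k$. The chain defined by $Q$ has spectral gap at most $1/\tau_2^\star$,
so by (\ref{eq:rayleigh}) there is a centered $f:\vcal\to\real$ with
\[
\var(f)=\tau_2^\star,\qquad D_Q(f)\leq 1 .
\]

{\em The chain defines a second layout.} The $n$ vectors $\Psi(i)$ are
linearly dependent because $\Psi$ is centered. Hence some unit vector
$u\in\real^n$ is orthogonal to all of them. Let $\Psi'(i)=f(i)u$, and let
$w'$ equal $1/\pi(k)$ at $k$ and $0$ elsewhere. By (\ref{eq:identity}),
the excess $x'$ of the layout $(\Psi',w')$ satisfies
\begin{equation}\label{eq:obtuse}
\frac c2\sum_{e\in\ecal}x(e)_+\,x'(e)=D_Q(f)-1\leq 0 .
\end{equation}

{\em Mixing the two reduces the violations.} For $0\leq s\leq 1$, set
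\[
\Psi_s=\sqrt{1-s}\,\Psi+\sqrt{s}\,\Psi',\qquad w_s=(1-s)w+s\,w' .
\]
By Pythagoras' theorem, this layout has variance $\tau_2^\star$ and excess
$x_s=(1-s)x+s\,x'$. The function $a\mapsto a_+^2$ has derivative $2a_+$
everywhere, so (\ref{eq:obtuse}) gives
\[
\frac{d}{ds}\bigg|_{s=0}\ \sum_{e\in\ecal}x_s(e)_+^2
=2\sum_{e\in\ecal}x(e)_+\big(x'(e)-x(e)\big)
\leq-2\sum_{e\in\ecal}x(e)_+^2<0 .
\]
This contradicts the choice of $(\Psi,w)$.
$\blacksquare$

\begin{remark}
The proof also describes nearly optimal chains. Fix $t>\tau_2^\star$ and
minimize the same sum over layouts of variance $t$. By the easy half, some
constraint is violated, so $Q=c\,x_+$ defines a chain $P$. Take $f$ to be
a minimizer in (\ref{eq:rayleigh}) of variance $t$. By minimality the
derivative above is nonnegative, which forces $D_Q(f)>1$, that is,
$\tau_2(P)<t$.
\end{remark}

\section{Uniform rates for Glauber dynamics}\label{section:rates}

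\subsection{Glauber dynamics}

Let $T=(V,E)$ be the complete $b$-ary tree, $b\geq 2$, with levels
$0,\ldots,r$. It has $n_r\leq 2b^r$ vertices. The Ising model at inverse
temperature $\beta>0$ is the distribution
\[
\pi(\sigma)\propto
\exp\Big(\beta\sum_{\{u,v\}\in E}\sigma(u)\sigma(v)\Big),
\qquad\sigma\in\{-1,+1\}^V .
\]
The Glauber dynamics $P_\rho$ draws a vertex from a distribution $\rho$ on
$V$ and resamples its spin from $\pi$ given all the others. We write $U$
for the uniform rates and $\rho^\star$ for the optimal ones.

For $A\subseteq V$, let $\sigma^A$ be $\sigma$ with the spins in $A$
reversed, and let $\partial A$ be the set of edges leaving $A$. Only those
edges change their contribution to the weight, so
\begin{equation}\label{eq:flip}
\pi(\sigma)\leq e^{2\beta|\partial A|}\,\pi(\sigma^A).
\end{equation}
In particular, an update reverses the chosen spin with probability at
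least $\kappa=(1+e^{2(b+1)\beta})^{-1}$. Given a centered real function
$g$ of the configuration, put
\[
H(A)=\sum_\sigma\pi(\sigma)\big(g(\sigma)-g(\sigma^A)\big)^2 .
\]
The flow $Q$ of $P_U$ then satisfies
\begin{equation}\label{eq:dirichlet}
D_Q(g)\geq\frac{\kappa}{2n_r}\sum_{u\in V}H(\{u\}).
\end{equation}

\subsection{The Ising model on a tree}

Like~\cite{BKMP05} and~\cite{R05}, we use the depth-first order of the
tree. In place of paths between all pairs of configurations, we use the
Efron--Stein inequality~\cite[Theorem 3.1]{BLM13}: a square-integrable
function $g$ of finitely many independent variables $Z_v$ satisfies
\[
\var(g)\leq\sum_v\mathbb{E}\big[\var(g\mid Z_u,\ u\neq v)\big].
\]
The second assertion below is~\cite[Proposition 5]{R05}.

\begin{proposition}\label{prop:tree}
For all $\beta>0$,
\[
\tau_2(P_U)\leq\kappa^{-1}e^{4\beta}\,n_r^2\,e^{2(b-1)\beta r}.
\]
In particular, if $e^{2(b-1)\beta}\geq b$ then, as $r\to\infty$,
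\[
\tau_2(P_{\rho^\star})\leq\tau_2(P_U)
=O\big(n_r\,e^{4(b-1)\beta r}\big).
\]
\end{proposition}
\noindent{\bf Proof:}
Let $Z_v=\sigma(v)$ if $v$ is the root, and otherwise let $Z_v$ be the
product of the spins at $v$ and at its parent. This change of variables is
a bijection of $\{-1,+1\}^V$ under which $\pi$ factorizes, so the $Z_v$
are independent. Reversing $Z_v$ alone reverses all spins in the set $T_v$
consisting of $v$ and its descendants. A variable with two values $y,z$
has variance at most $(y-z)^2/4$, and therefore
\[
\var(g)\leq\frac14\sum_{v\in V}H(T_v).
\]

List $T_v$ in depth-first order as $u_1=v,u_2,\ldots,u_m$, and let
$A_l=\{u_1,\ldots,u_l\}$, with $A_0=\emptyset$. Apart from the edge above
$v$, every edge leaving $A_l$ joins a vertex on the path from $v$ to $u_l$
to an unvisited child. At most $r$ vertices on this path have children.
Each has at most $b-1$ unvisited ones, except $u_l$, which may have $b$.
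Hence $|\partial A_l|\leq(b-1)r+2$. Put $M=e^{2\beta((b-1)r+2)}$. By
Cauchy--Schwarz and (\ref{eq:flip}),
\[
H(T_v)\leq m\sum_{l=1}^m\sum_\sigma\pi(\sigma)
\big(g(\sigma^{A_{l-1}})-g(\sigma^{A_l})\big)^2
\leq M\,|T_v|\sum_{u\in T_v}H(\{u\}).
\]
The sets $T_v$ containing a given vertex at least double in size at each
step towards the root, so their sizes add up to at most $2n_r$. Summing
over $v$ and using (\ref{eq:dirichlet}), we get
\[
\var(g)\leq\frac{Mn_r}{2}\sum_{u\in V}H(\{u\})
\leq\kappa^{-1}M\,n_r^2\,D_Q(g).
\]
The first assertion now follows from (\ref{eq:rayleigh}). For the second,
note that $n_r\leq 2b^r\leq 2e^{2(b-1)\beta r}$.
$\blacksquare$

\begin{remark}
We do not claim that the exponent in Proposition~\ref{prop:tree} is
optimal or new. Berger et al.~\cite[Section 2.3]{BKMP05} improve on their
cut-width bound by a different method, block dynamics. Nor does the
proposition determine how much can be gained from nonuniform rates.
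\end{remark}

\end{document}
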